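# On the dynamical de Almeida–Thouless line of spherical spin-glasses

Claude

*Autonomous unpublished manuscript*

**PACS:** 05.40, 05.70L, 75.40G.

**Abstract.** We study the large-$N$ dynamical equations of a spherical spin-glass with any finite mixture of $p$-spin interactions, quenched from a random configuration to a temperature $T\ge0$ in a field $h>0$. We prove, without any ansatz, that there are two possible outcomes. Either the system reaches the replica-symmetric equilibrium, or it becomes marginally stable and its total susceptibility stays strictly above the short-time one. Equilibrium is reached for every field on or above the de Almeida–Thouless line $h_{AT}(T)$. If the model is not purely quadratic, the second outcome occurs just below the line, apart from at most finitely many temperatures, and the excess susceptibility is of exact order $h_{AT}-h$. At low enough temperature it occurs for all $0<h<h_{AT}$. At $T=0$ the threshold is the field beyond which the energy has only two stationary points. Above the line we identify the time scale on which memory is lost. For models with a discontinuous transition, a window below the line remains undecided.

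## 1 Introduction

A mean-field spin-glass quenched to low temperature may never equilibrate if the thermodynamic limit precedes the long-time limit [1]. Cugliandolo and Dean [2] asked what a magnetic field does to this behaviour. For the spherical Sherrington–Kirkpatrick (SK) model at $T=0$ they found that any field interrupts aging, and they traced this to the collapse of the set of stationary points to just two. Their asymptotic solution was an ansatz, and they checked numerically that it matches the initial condition.

The spherical SK model has no de Almeida–Thouless (AT) line [3]. Every other spherical model has one, and Crisanti, Horner and Sommers [4] predicted for the $p$-spin model that at large fields it is also the dynamical transition. To prove this one must find out which long-time solution a quench selects. That is the subject of this paper.

The dynamical equations were derived rigorously in [5, 6, 7], and the quadratic model in zero field was solved in [8]. For general mixtures, convergence to a stationary solution was known at high temperature in zero field [6], and at high temperature and small field, or at very large field [7]. Zamfir [7] conjectured the extent of the stationary regime. At very low temperature, Langevin dynamics is known to find the ground state quickly when the landscape is trivial [9], and to approach the threshold energy of pure models in zero field [10]. Huang and Sellke [11] showed that in zero field it does not find strictly stable minima, and left open the case of a nonzero field below the trivialization threshold. Gibbs initial conditions are treated in [12]. The physical theory of the glassy phase rests on assumptions about the separation of time scales; see [13] for its present state.

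We treat all mixtures, all $T\ge0$ and all $h>0$. In Section 2 we state the results and show that the dynamical equations are those of one deterministic flow, in an explicit landscape on a Hilbert space. At late times the centre of the occupied state is almost a stationary point of this landscape. In Section 3 we compute the magnetisation of every strictly stable, almost stationary point. In Section 4 we combine the two, using the fact that the magnetisation equals $h$ times the total mass of the response function, which is positive.

Several ideas are borrowed. Bounding violations of the fluctuation-dissipation theorem by entropy production is due to Cugliandolo, Dean and Kurchan [14]. The link between slow dynamics and the Thouless–Anderson–Palmer equations is in [15]. The continuity argument of Section 3 adapts one in [11]. Our Hilbert space is a relative of the tree expansions used for message passing [16].

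## 2 Dynamics

### The model and the results

Let $\nu(x)=\sum_{p=2}^{d+1}b_px^p$, with $b_p\ge0$ not all zero. Let $H_N$ be the centred Gaussian field on $\mathbb R^N$ with covariance $N\nu(\sigma\cdot\sigma'/N)$. Fix $h>0$ and put
$$f=h^2+\nu',\qquad g=\nu''.$$
For $T>0$ the spins start from a standard Gaussian vector and obey $d\sigma=-\nabla U\,dt+\sqrt{2T}\,d\mathbf B$, where
$$U(\sigma)=-H_N(\sigma)-h\sum_i\sigma_i+NT\Big[\ell(\rho-1)^2+\frac{\rho^{2k}}{4k}\Big],\qquad \rho=\frac{|\sigma|^2}{N}.$$
Here $k>d+1$ is a fixed integer, and $\ell\to\infty$ imposes the spherical constraint. We use the following two facts, which are [7, Proposition 2.2 and Theorem 2.3] after a rescaling of time; see also [5, 6].

**(F1)** As $N\to\infty$, the quantities $\sigma(t)\cdot\sigma(s)/N$, $\sigma(t)\cdot\mathbf B(s)/N$ and $\sum_i\sigma_i(t)/N$ converge, uniformly for bounded times $s\le t$ and in every $L^p$. Their limits are non-random, of the form $C_\ell(t,s)$, $\sqrt{2T}\int_0^sR_\ell(t,u)du$ and $h\int_0^tR_\ell(t,u)du$. The equation for $C_\ell(t,t)$ is Itô's formula for $|\sigma|^2/N$, with $\sigma\cdot\nabla(H_N+h\sum_i\sigma_i)/N$ replaced by the integral in (3) below, computed from $(C_\ell,R_\ell)$.

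**(F2)** As $\ell\to\infty$, $(C_\ell,R_\ell)$ converges locally uniformly to the solution of
$$\partial_tR(t,s)=-\mu(t)R(t,s)+\int_s^t\Sigma(t,u)R(u,s)\,du,\tag{1}$$
$$\partial_tC(t,s)=-\mu(t)C(t,s)+\int_0^t\Sigma(t,u)C(u,s)\,du+\int_0^sf(C(t,u))R(s,u)\,du,\tag{2}$$
$$\mu(t)=T+\int_0^t\big[f(C)+Cg(C)\big](t,u)\,R(t,u)\,du.\tag{3}$$
Here $t\ge s$, $\Sigma=g(C)R$, $C$ is symmetric and $C(t,t)=R(t,t)=1$.

For $T=0$ we take (1)–(3) as the definition of the dynamics. In all cases the solution is unique by Gronwall's lemma. The magnetisation is $h\chi(t)$, where
$$\chi(t)=\int_0^tR(t,s)\,ds .$$

The results involve two functions on $I=(0,1/T]$, with $I=(0,\infty)$ if $T=0$:
$$\Lambda(z)=\frac1z+\int_0^zg(1-Tw)\,dw,\qquad \psi(z)=1-Tz-z^2f(1-Tz).$$
With $q=1-Tz$, the equation $\psi(z)=0$ is the replica-symmetric equation. The equation $\Lambda'(z)=0$, that is $z^2g(q)=1$, is the condition of marginal stability. Let $\chi_{rs}$ be the largest zero of $\psi$ in $I$. To its right $\psi$ is negative.

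**Theorem 1.** *Let $h>0$ and $T\ge0$. Then $\mu(t)$ has a limit $\mu_\infty$. As $s\to\infty$, $R(s+\tau,s)\to r(\tau)$ and $C(s+\tau,s)\to c(\tau)$ locally uniformly, and $Tr=-c'$. The number $\chi_0=\int_0^\infty r$ is the smallest solution of $\Lambda(z)=\mu_\infty$, and $q:=c(\infty)=1-T\chi_0$. Moreover*
$$\frac{\psi(\chi_0)}{2\chi_0\,g(1)}\ \le\ \liminf_{t\to\infty}\chi(t)-\chi_0\ \le\ \limsup_{t\to\infty}\chi(t)-\chi_0\ \le\ \frac{\psi(\chi_0)}{2\chi_0\,h^2}.\tag{4}$$
*Exactly one of the following holds.*

**(E)** *Equilibrium: $\chi_0=\chi_{rs}$, and*
$$\lim_{t\to\infty}\int_0^t|R(t,s)-r(t-s)|\,ds=0,\qquad \lim_{s\to\infty}\sup_{t\ge s}|C(t,s)-c(t-s)|=0 .$$

**(G)** *Glass: $\chi_0<\chi_{rs}$, $\chi_0^2g(q)=1$ and $\psi(\chi_0)>0$. In addition the system ages, $\liminf_{s\to\infty}\inf_{t\ge s}C(t,s)<q$, or it has permanent memory, $\limsup_{t\to\infty}\int_0^sR(t,u)du>0$ for some fixed $s$.*

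Put $T_M=\max_{0\le x\le1}(1-x)\sqrt{g(x)}$. The function $\Lambda'$ has a zero in $I$ exactly when $T\le T_M$. In that case let $z_M$ be its smallest zero, and define the AT line by
$$q_M=1-Tz_M,\qquad h_{AT}(T)^2=q_M\nu''(q_M)-\nu'(q_M).$$

**Theorem 2.** *Let $h>0$.*

1. *If $T>T_M$, or if $T\le T_M$ and $h\ge h_{AT}(T)$, then* (E) *holds.*
2. *If $\Lambda(z)\le\Lambda(\chi_{rs})$ for some $z<\chi_{rs}$, then* (G) *holds.*
3. *Suppose $\nu$ is not a multiple of $x^2$. For $T=0$, and for all but finitely many $T\in(0,T_M)$,* (G) *holds on a non-empty interval $h_1<h<h_{AT}(T)$. There $\chi_0=z_M$ and $\psi(\chi_0)=z_M^2(h_{AT}^2-h^2)$.*
4. (G) *holds for all $0<h<h_{AT}(T)$ in each of these cases:*
   - *$\nu$ is arbitrary and $0\le T\le T_0$, for some $T_0(\nu)>0$;*
   - *$(1-x)^2\nu''(x)$ is decreasing on $[0,1]$ and $T<T_M$;*
   - *$\nu$ is a multiple of $x^p$, $p\ge3$, and $T\le T_d$, where $T_d^2=\max_{0<x\le1}\nu'(x)(1-x)/x$ defines the zero-field dynamical temperature.*

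For $T>0$, part 2 covers the whole region where [4] and [7, (2.23)] predict a glass.

**Theorem 3.** *Suppose $T>T_M$ and $h>0$, or $T\le T_M$ and $h>h_{AT}(T)$. Let $\gamma=\sup\{\varepsilon:\int_0^\infty e^{\varepsilon\tau}r(\tau)d\tau<\infty\}$. Then*
$$0<\gamma\le\frac{\big(1-\chi_0\sqrt{g(q)}\big)^2}{\chi_0},\tag{5}$$
*with equality if $T=0$ or $\nu$ is quadratic. The quantity $\sup_t\int_0^te^{\varepsilon(t-s)}R(t,s)\,ds$ is finite for $\varepsilon<\gamma$ and infinite for $\varepsilon>\gamma$. For $T<T_M$ we have $\gamma=O((h-h_{AT})^2)$ as $h\downarrow h_{AT}$.*

In the proofs, $K$ denotes constants that may change from line to line.

### A deterministic flow

Let $\mathcal L=\mathbb Re\oplus\mathbb Re'\oplus\mathbb Rx_0\oplus L^2(\mathbb R_+)$, where $e,e',x_0$ are unit vectors. The four summands stand for the field, a spare direction, the initial condition and the thermal noise.

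Let $\mathsf H$ be the orthogonal sum of the spaces $\mathcal L^{\otimes(\text{leaves})}$ over all finite plane rooted trees whose inner vertices have between $1$ and $d$ children. The one-vertex tree gives $\mathcal L\subset\mathsf H$. Attaching $j$ trees to a new root defines isometries $V_j:\mathsf H^{\otimes j}\to\mathsf H$. Their ranges are orthogonal to each other and to $\mathcal L$. Writing $\nu'(x)=\sum_{j=1}^da_jx^j$, we set
$$F(x)=he+\sum_{j=1}^d\sqrt{a_j}\,V_jx^{\otimes j},\qquad \mathcal H(x)=\langle x,F(x)\rangle .$$
Then $\nabla\mathcal H(x)=F(x)+F'(x)^*x$, and
$$\langle F(x),F(y)\rangle=f(\langle x,y\rangle),\qquad F'(x)^*F(y)=g(\langle x,y\rangle)\,y,\qquad F'(x)^*\mathcal L=0 .\tag{6}$$
The second identity is the derivative of the first.

A contraction $O$ of $\mathcal L$ acts on all leaves at once, giving an operator $\Gamma(O)$ on $\mathsf H$. If $O$ is an orthogonal projection fixing $e$, then $P=\Gamma(O)$ is an orthogonal projection, and
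$$PF(x)=F(Px),\qquad PF'(x)y=F'(Px)Py,\qquad PF''(x)[y,y']=F''(Px)[Py,Py'].\tag{7}$$
In particular $\nabla\mathcal H$ maps $P\mathsf H$ into itself. Let $P_s$ be the projection obtained in this way from $\mathbb Re\oplus\mathbb Rx_0\oplus L^2[0,s]$.

With $B(t)=\mathbf 1_{[0,t]}\in L^2(\mathbb R_+)$, consider the equation
$$x(t)=x_0+\int_0^t\big(\nabla\mathcal H(x)-\mu x\big)du+\sqrt{2T}\,B(t),\qquad \mu=T+\langle x,\nabla\mathcal H(x)\rangle .\tag{8}$$

**Lemma 1.** *Equation (8) has a global solution, with $|x(t)|=1$ and $x(t)\in P_t\mathsf H$. Its multiplier $\mu$ and its kernel $\langle x(t),x(s)\rangle$ are the functions $\mu$ and $C$ of (1)–(3), and*
$$x(t)=R(t,0)\,x_0+\sqrt{2T}\,R(t,\cdot)\mathbf 1_{[0,t]}+\int_0^tR(t,u)F(x(u))\,du .\tag{9}$$
*Furthermore $\mu$ is bounded, $0<C\le1$, $0<R(t,s)\le e^{K(t-s)}$ and $\langle x(t),e\rangle=h\chi(t)\le1$.*

*Proof.* Picard iteration gives a local solution with $x(t)\in P_t\mathsf H$. Later increments of $B$ are orthogonal to $x(t)$, and $|B(t+\delta)-B(t)|^2=\delta$. Hence $\frac d{dt}|x|^2=2\mu(1-|x|^2)$. So $|x|=1$, $\mu$ is bounded and the solution is global.

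Put $C(t,s)=\langle x(t),x(s)\rangle$ and define $R$ by (1). Comparison with the constant-coefficient equation, using $|g(C)|\le g(1)$, gives global existence and $|R|\le e^{K(t-s)}$. Let $\tilde x$ be the right side of (9). By (1) and (6),
$$d\tilde x=\Big(-\mu\tilde x+F(x)+\int_0^t\Sigma(t,u)\tilde x(u)du\Big)dt+\sqrt{2T}\,dB,\qquad F'(x(t))^*\tilde x(t)=\int_0^t\Sigma(t,u)x(u)du.\tag{10}$$
Thus $y=x-\tilde x$ solves $\dot y=-\mu y+F'(x)^*y+\int_0^t\Sigma(t,u) y(u)du$ with $y(0)=0$, and so it vanishes. This proves (9). Inner products now give (2) and (3), and uniqueness identifies the solution.

By (9),
$$C(t,s)=R(t,0)R(s,0)+2T\int_0^{s\wedge t}R(t,u)R(s,u)du+\int_0^t\!\!\int_0^sR(t,u)R(s,v)f(C(u,v))\,dv\,du .\tag{11}$$
On a square $[0,t_1]^2$ where $C\ge0$, equation (1) gives $R>0$, and then (11) gives $C>0$. So $C$ never reaches zero. The last assertion is the $e$-component of (9). ∎

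### Finite time differences

**Lemma 2.** *There is a bounded non-increasing function $D$ such that, for $s\le s'\le t$,*
$$\Big|C(t,s')-C(t,s)-T\int_s^{s'}R(t,u)du\Big|^2+|\mu(s')-\mu(s)|^2\le(s'-s)\big(D(s)-D(s')\big).$$

*Proof.* If $T=0$, then $\frac d{dt}\mathcal H(x)=|\dot x|^2$. Both $C$ and $\mu$ are Lipschitz functions of $x$, so $D(t)=-K\mathcal H(x(t))$ works.

Let $T>0$, and fix $N$, $\ell$ and the couplings. Let $\pi\propto e^{-U/T}$, and let $\mathcal D(s)$ be the relative entropy of the law of $\sigma(s)$ with respect to $\pi$. By the Markov property, $\mathcal D(s)$ is also the relative entropy of the path on $[s,t]$ with respect to the stationary path, which is reversible.

Apply Girsanov's theorem under finite entropy [17] to the path run backwards from time $t$. This path has drift $-\nabla U+\sqrt{2T}\,\vartheta$, it is driven by a Brownian motion independent of $\sigma(t)$, and
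$$\tfrac12\,\mathbb E\int_s^{s'}|\vartheta|^2du=\mathcal D(s)-\mathcal D(s').$$
Subtracting the backward equation from the forward one gives
$$2\big(\sigma(s')-\sigma(s)\big)=\sqrt{2T}\Big(\mathbf B(s')-\mathbf B(s)-\mathbf W-\int_s^{s'}\vartheta\,du\Big),$$
where $\mathbf W$ is centred and independent of $\sigma(t)$. From now on $\mathbb E$ also averages over the couplings, and $D_N=\mathbb E\mathcal D/N$. By the Cauchy–Schwarz inequality,
$$\Big|\frac1N\mathbb E\,\sigma(t)\cdot\Big[\sigma(s')-\sigma(s)-\sqrt{T/2}\,\big(\mathbf B(s')-\mathbf B(s)\big)\Big]\Big|^2\le T\,\frac{\mathbb E|\sigma(t)|^2}N\,(s'-s)\big(D_N(s)-D_N(s')\big).$$

Next let $\varphi=\sigma\cdot\nabla(H_N+h\sum_i\sigma_i)$ and $A_N(t)=\mathbb E\varphi(\sigma(t))/N$. Subtracting the backward Itô formula for $\varphi$ from the forward one cancels the generator and leaves
$$|A_N(s')-A_N(s)|^2\le T\big(D_N(s)-D_N(s')\big)\int_s^{s'}\frac{\mathbb E|\nabla\varphi(\sigma(u))|^2}N\,du .$$
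The normalised injective norms of the coupling tensors have bounded moments [5, Appendix B]. So the last integrand is locally bounded uniformly in $N$, and its upper limit is at most $K(1+C_\ell(u,u))^d$.

We also have $\limsup_ND_N(0)\le K$ uniformly in $\ell$. Indeed, the initial entropy is $O(N)$ and $\mathbb EU(\sigma(0))=O(N+\ell)$, while $\mathbb E\log\int e^{-U/T}\le\log\mathbb E\int e^{-U/T}\le KN$ because of the term $\rho^{2k}$.

The $A_N$ are therefore equicontinuous. By Itô's formula for $|\sigma|^2$ and (F1), their time integrals converge, and it follows that $A_N$ converges to the integral in (3) computed from $(C_\ell,R_\ell)$. Now let $N\to\infty$ and then $\ell\to\infty$, along subsequences on which the monotone functions $D_N$ converge pointwise (Helly's theorem). By (F1) and (F2), a multiple of the limit serves as $D$. ∎

For the rest of this section fix a sequence $s_n\to\infty$ along which $\mu(s_n)\to\bar\mu$.

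**Lemma 3.** *Locally uniformly in $0\le s\le t$, we have $R(s_n+t,s_n+s)\to r(t-s)$ and $C(s_n+t,s_n+s)\to c(t-s)$. The limits depend only on $\bar\mu$ and satisfy*
$$r'=-\bar\mu r+(g(c)r)*r,\qquad r(0)=1,\qquad c(\tau)=1-T\int_0^\tau r.\tag{12}$$
*The number $\chi_0=\int_0^\infty r$ lies in $I$, $\Lambda(\chi_0)=\bar\mu$, and $\Lambda>\bar\mu$ on $(0,\chi_0)$. In particular $\chi_0^2g(q)\le1$, where $q=1-T\chi_0$.*

*Proof.* By Lemma 2, on a bounded window after $s_n$ we have $\mu=\bar\mu+o(1)$ and $C(t,u)=1-T\int_u^tR(t,v)dv+o(1)$. Up to $o(1)$, (1) thus becomes a closed, translation-invariant equation for $R$. Its right side involves only time differences at most $t-s$. Gronwall's lemma in the time difference shows that the shifted kernels form a Cauchy sequence, and that the limit is unchanged by a further shift. This gives (12) and $r(\tau)\ge e^{-\bar\mu\tau}>0$. Lemma 1 gives $\chi_0\le1/h$ and $c\ge0$.

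Put $z(\tau)=\int_0^\tau r$. Integrating (12),
$$0<r=1-\bar\mu z+(g(c)r)*z\le1-\bar\mu z+z\int_0^\tau g(c)r=z\,\big(\Lambda(z)-\bar\mu\big).$$
So $\Lambda>\bar\mu$ on $(0,\chi_0)$. As $\tau\to\infty$, the first expression for $r$ tends to $\chi_0(\Lambda(\chi_0)-\bar\mu)$. This limit is zero because $r$ is integrable. It follows that $\Lambda'(\chi_0)\le0$. ∎

### The centre of the state

Let $m(u)=P_{s_n}x(u)$ and $Q(t,u)=\langle m(t),m(u)\rangle$. Thus $m$ is the trajectory averaged over the noise received after time $s_n$, and $Q(t,u)=C(t,u)$ for $u\le s_n$. Projecting (9) and using (6) and (7),
$$m(t)=R(t,0)x_0+\sqrt{2T}\,R(t,\cdot)\mathbf 1_{[0,t\wedge s_n]}+\int_0^tR(t,u)F(m(u))\,du,\tag{13}$$
$$\nabla\mathcal H(m(t))=F(m(t))+\int_0^tR(t,u)\,g(Q(t,u))\,m(u)\,du .\tag{14}$$
As in Lemma 1, (13) gives $Q>0$ and $\langle m(t),e\rangle=h\chi(t)$.

For quantities depending on $n$ and on a length $L$, write $X\lesssim Y$ if $\limsup_{L\to\infty}\limsup_{n\to\infty}(X-Y)\le0$. Write $X\approx Y$ if $|X-Y|\lesssim0$.

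**Lemma 4.** *Locally uniformly in $t,t'\ge0$, we have $Q(s_n+t,s_n+t')\to c(t+t')$. At the time $t=s_n+L$,*
$$\nabla\mathcal H(m(t))\approx\lambda\,m(t),\qquad \lambda:=\frac1{\chi_0}+\chi_0\,g(q),\tag{15}$$
*and the part $u\ge s_n$ of the integral in (14) is $\approx\chi_0g(q)m(t)$.*

*Proof.* For $T=0$ we have $m=x$ and $c\equiv1$, so the first claim is contained in Lemma 3. Let $T>0$ and put $\Delta=C-Q$, which is the Gram kernel of $x-m$. From (9), (10) and (13), for $t,t'\ge s_n$,
$$\partial_t\Delta(t,t')=-\mu(t)\Delta(t,t')+\int_{s_n}^t\Sigma(t,u)\Delta(u,t')du+\int_{s_n}^{t'}R(t',u)\big[f(C)-f(C-\Delta)\big](t,u)\,du+2TR(t',t)\mathbf 1_{t<t'},$$
with $\Delta(s_n,t')=0$. Only times after $s_n$ occur here. Measure time from $s_n$. By Lemma 3 and Gronwall's lemma in $t+t'$, it is enough to check that $\Delta=c(|t-t'|)-c(t+t')$ solves the limiting equation.

Put $a=\bar\mu-f(1)/T$ and $\omega=f(c)*r$. Since $g(c)r=-f(c)'/T$, the integrated form of (12) reads
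$$c'=-T+a(1-c)+\omega .\tag{16}$$
After an integration by parts, the first two terms of the limiting equation equal
$$-a\Delta-\int_0^tf(c(t-u))\big[\operatorname{sgn}(t'-u)\,r(|t'-u|)+r(t'+u)\big]du .$$
The third term is $\int_0^{t'}r(t'-u)[f(c(|t-u|))-f(c(t+u))]du$. The three add up to $-a\Delta+\omega(|t-t'|)-\omega(t+t')$, which by (16) is $c'(|t-t'|)-c'(t+t')$. Adding the last term, $-2c'(t'-t)\mathbf 1_{t<t'}$, gives $\partial_t\Delta$. This proves the first claim.

Now let $T\ge0$. Projecting (10) and using (14), for $t\ge s_n$,
$$\dot m(t)=\nabla\mathcal H(m(t))-\mu(t)m(t)+\int_{s_n}^tR(t,u)\big[g(C(t,u))-g(Q(t,u))\big]m(u)\,du .\tag{17}$$
By the first claim, for $L/2\le v\le L+1$,
$$|m(s_n+v)-m(s_n+L)|^2\to c(2v)+c(2L)-2c(v+L)\le2(c(L)-q).$$
Take $t\in[s_n+L,s_n+L+1]$. In the limit, the times $u\le s_n+L/2$ contribute at most $K\int_{L/2}^\infty r$ to the integral in (17). At the remaining times $m(u)\approx m(s_n+L)$ and $Q(t,u)\approx q$. The integral is therefore
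$$\approx\Big(\int_0^\infty g(c)r-\chi_0g(q)\Big)m(s_n+L)=(\bar\mu-\lambda)\,m(s_n+L).$$
Integrating (17) over this unit interval gives (15). The last assertion follows from the same splitting. ∎

## 3 Statics

We now turn to the geometry of the landscape $\mathcal H$. The next lemma makes no reference to the dynamics. It says that the Lagrange multiplier of a strictly stable, almost stationary point fixes its magnetisation.

Let $P=\Gamma(O)$, where $O$ is the projection of $\mathcal L$ orthogonal to $e'$. All the vectors $m(t)$ above lie in $P\mathsf H$. Let
$$\kappa(\lambda,G)=\frac2{\lambda+\sqrt{\lambda^2-4G}}$$
be the smallest positive solution of $\lambda=1/\kappa+G\kappa$.

**Lemma 5.** *For each $\delta>0$ there are $\varepsilon_0>0$ and $K$ with the following property. Let $m\in P\mathsf H$, $|m|\le1$ and $0<\varepsilon\le\varepsilon_0$. If*
$$\lambda\ge2\sqrt{g(|m|^2)}+\delta,\qquad|\nabla\mathcal H(m)-\lambda m|\le\varepsilon,$$
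*then $\big|\langle m,e\rangle-h\,\kappa(\lambda,g(|m|^2))\big|\le K\sqrt\varepsilon$.*

*Proof.* We rotate the field. Let $O_\theta$ be the rotation of the plane $(e,e')$ that takes $e$ to $e\cos\theta+e'\sin\theta$. Write
$$\Gamma(O_\theta)m=m^\circ+y,\qquad m^\circ\in P\mathsf H,\quad y\perp P\mathsf H .$$
The vector $y$ is continuous in $\theta$, it vanishes at $\theta=0$, and $\langle y,e'\rangle=\langle m,e\rangle\sin\theta$. The function $\mathcal H(x)-h\langle x,e\rangle$ is invariant under the orthogonal map $\Gamma(O_\theta)$. Therefore
$$\big|\nabla\mathcal H(m^\circ+y)+h(O_\theta e-e)-\lambda(m^\circ+y)\big|\le\varepsilon .\tag{18}$$

By (7), $F'(m^\circ)$ maps $(P\mathsf H)^\perp$ into itself. Call this restriction $S$, and put $G=g(|m^\circ|^2)\le g(|m|^2)$. Differentiating the first identity in (6) in both variables gives $S^*S=G$, because vectors of $(P\mathsf H)^\perp$ are orthogonal to $m^\circ$. Also $S^*e'=0$.

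Again by (7), $\langle m^\circ,F''(m^\circ)[y_1,y_2]\rangle=0$ for $y_1,y_2\perp P\mathsf H$. So the Hessian of $\mathcal H$ at $m^\circ$, compressed to $(P\mathsf H)^\perp$, is exactly $S+S^*$. Its norm is at most $2\sqrt G\le\lambda-\delta$.

Project (18) onto $(P\mathsf H)^\perp$. Since $\nabla\mathcal H(m^\circ)\in P\mathsf H$, Taylor's formula gives
$$\big|(\lambda-S-S^*)y-h\sin\theta\,e'\big|\le\varepsilon+K_0|y|^2,\tag{19}$$
where $K_0>0$ depends only on $\nu$. Hence $\delta|y|\le h\sin\theta+\varepsilon+K_0|y|^2$. As $\theta$ increases from $0$, the value $|y|=\delta/2K_0$ is impossible as long as $h\sin\theta+\varepsilon<\delta^2/4K_0$. By continuity $|y|$ stays below that value, and then $|y|\le2(h\sin\theta+\varepsilon)/\delta$.

Choose $\sin\theta=\sqrt\varepsilon$. Then $|y|^2=O(\varepsilon)$ and $G=g(|m|^2)+O(\varepsilon)$, and (19) gives
$$y=h\sqrt\varepsilon\,(\lambda-S-S^*)^{-1}e'+O(\varepsilon).$$
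With $\kappa=\kappa(\lambda,G)$ we have $\kappa^2G<1$. The relations $S^*S=G$ and $S^*e'=0$ give
$$(\lambda-S-S^*)^{-1}e'=\sum_{j\ge0}\kappa^{j+1}S^je'.$$
Taking the inner product with $e'$ yields $\sqrt\varepsilon\,\langle m,e\rangle=h\sqrt\varepsilon\,\kappa+O(\varepsilon)$. Finally, $\kappa$ is Lipschitz in $G$ because $\lambda^2-4G\ge\delta^2$. ∎

## 4 The transition line

We need one elementary remark. The polynomial $xg(x)-f(x)$ is non-decreasing on $[0,1]$ and equals $-h^2$ at $0$. Consequently:

**(R)** *If $q=1-Tz$ satisfies $qg(q)\le f(q)$, then $x/f(x)$ is strictly increasing on $[0,q]$. If also $\psi(z)\le0$, then $\psi<0$ to the right of $z$, so that $\chi_{rs}\le z$.*

### Proof of Theorem 1

*Two inequalities.* Take $s_n$ as in Section 2, and put $t=s_n+L$ and $m=m(t)$. Lemma 3 gives $\int_{s_n}^tR(t,u)du\approx\chi_0$, so $\chi(t)\gtrsim\chi_0$. By (13), the positivity of $R$ and $Q$, and Lemma 4,
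$$q\approx|m|^2\ge\iint R(t,u)R(t,v)f(Q(u,v))\,du\,dv\gtrsim h^2\chi(t)^2+\chi_0^2\,\nu'(q).$$
Therefore
$$2\chi_0h^2\big(\chi(t)-\chi_0\big)\le h^2\big(\chi(t)^2-\chi_0^2\big)\lesssim\psi(\chi_0).\tag{20}$$
In particular $\psi(\chi_0)\ge0$, so $\chi_0\le\chi_{rs}$.

By (14) and Lemma 4,
$$\frac m{\chi_0}-F(m)\approx\int_0^{s_n}R(t,u)\,g(Q(t,u))\,m(u)\,du .$$
The norm of the right side is $\lesssim g(1)(\chi(t)-\chi_0)$. Since $\chi_0\sqrt{f(q)}\le\sqrt q\le1$, we obtain
$$\frac{\psi(\chi_0)}{2\chi_0}\le\frac{\sqrt q}{\chi_0}-\sqrt{f(q)}\lesssim g(1)\big(\chi(t)-\chi_0\big).\tag{21}$$

*The dichotomy.* If $\psi(\chi_0)=0$, then $\chi_0^2g(q)\le1$ gives $qg(q)\le f(q)$, and (R) gives $\chi_0=\chi_{rs}$.

Suppose that $\chi_0^2g(q)<1$. Then $\lambda>2\sqrt{g(q)}$ and $\kappa(\lambda,g(q))=\chi_0$. By (15) we may apply Lemma 5 to $m$, and it gives $h\chi(t)\approx h\chi_0$. By (21), $\psi(\chi_0)=0$.

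So either $\chi_0=\chi_{rs}$, or else $\chi_0<\chi_{rs}$, $\psi(\chi_0)>0$ and $\chi_0^2g(q)=1$.

*Convergence.* The polynomial $z^2g(1-Tz)-1$ has finitely many zeros. So every limit point $\bar\mu=\Lambda(\chi_0)$ of $\mu(t)$ lies in a fixed finite set. The limit points of a bounded continuous function form an interval, hence $\mu(t)$ converges.

Lemmas 3 and 4 now apply to every sequence $s_n\to\infty$, with the same $r$ and $c$. Their limiting error bounds depend only on $L$. We may thus take $s_n=t_n-L$ for any $t_n\to\infty$, and (20) and (21) give (4).

*Case* (E). By (4), $\chi(t)\to\chi_0$. The positive functions $R(t,t-\cdot)$ converge pointwise to $r$, and their masses converge. By Scheffé's lemma they converge in $L^1$.

Let $q^-$ and $q^+$ be the lower and upper limits of $C(t,s)$ as $s\to\infty$ and $t-s\to\infty$. It remains to show that both equal $q$. From (11), $q^-\ge\chi_0^2f(q^-)$. Since $\chi_0^2=q/f(q)$, (R) gives $q^-\ge q$.

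For the upper limit, fix $L$ and put $\bar x=L^{-1}\int_s^{s+L}x(u)du$. By the $L^1$ convergence, $\int_s^{s+L}R(t,u)du\to0$. Lemma 2 then gives
$$C(t,s)=\langle x(t),\bar x\rangle+o(1)=\langle P_{t-L}x(t),\bar x\rangle+o(1).$$
By Lemmas 3 and 4,
$$(q^+)^2\le c(2L)\,L^{-2}\int_0^L\!\!\int_0^Lc(|u-v|)\,du\,dv.$$
The right side tends to $q^2$ as $L\to\infty$.

*Case* (G). Suppose the system neither ages nor has permanent memory. Let $\chi_-=\liminf\chi(t)$, and choose $t=t_n\to\infty$ with $\chi(t_n)\to\chi_-$. The $e$-component of (14) and (15) is
$$\lambda\chi(t)\approx1+\int_0^tR(t,u)\,g(Q(t,u))\,\chi(u)\,du .$$
Any bounded range of $u$ carries vanishing response. For large $u$, up to arbitrarily small errors, we have $\chi(u)\ge\chi_-$ and $Q(t,u)\ge q$. The second bound holds by assumption for $u\le s_n$, and by Lemma 4 for $u\ge s_n$. Hence $\lambda\chi_-\ge1+g(q)\chi_-^2$.

Since $g(q)=\chi_0^{-2}$ and $\lambda=2/\chi_0$, this reads $(1-\chi_-/\chi_0)^2\le0$. That contradicts (4). ∎

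### Proof of Theorem 2

*Part 1.* Case (G) requires a zero of $\Lambda'$ below $\chi_{rs}$. For $T>T_M$ there is none. For $T\le T_M$,
$$\psi(z_M)=z_M^2\,(h_{AT}^2-h^2).\tag{22}$$
If $h\ge h_{AT}$, then $\psi(z_M)\le0$ and $q_Mg(q_M)\le f(q_M)$. By (R), $\chi_{rs}\le z_M$, and the inequality is strict when $h>h_{AT}$. So (E) holds.

*Part 2.* In case (E), Lemma 3 gives $\Lambda>\Lambda(\chi_{rs})$ on $(0,\chi_{rs})$.

*Part 3.* For $T<T_M$ we have $q_M>0$, so $h_{AT}>0$. Exclude the finitely many $T>0$ for which $T^2$ is a critical value of $(1-x)^2g(x)$. Then $\Lambda'>0$ just to the right of $z_M$, and this also holds at $T=0$.

For $h<h_{AT}$, (22) gives $\chi_{rs}>z_M$. At $h=h_{AT}$, (R) gives $\psi<0$ to the right of $z_M$, so $\chi_{rs}\to z_M$ as $h\uparrow h_{AT}$. For $h$ close to $h_{AT}$ we therefore have $\Lambda'>0$ on $(z_M,\chi_{rs}]$. Part 2 gives (G), and $z_M$ is the only possible value of $\chi_0$.

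*Part 4.* Since $\chi_{rs}>z_M$ for $h<h_{AT}$, it suffices by part 2 that $\Lambda$ attain its minimum over $I$ at $z_M$. This is clear if $T=0$, and also if $(1-x)^2g(x)$ is decreasing.

For small $T>0$ put $z_1=2/\sqrt{g(1/2)}$. Then $\Lambda$ is strictly convex on $(0,z_1]$ and increasing on $[z_1,1/2T]$. Beyond $1/2T$ it exceeds $g(1/2)/2T$, which is larger than $\Lambda(z_1)$. So the minimum is at $z_M$.

For the pure model, $(1-x)^2g(x)$ is unimodal and vanishes at both ends. So $\Lambda$ decreases, increases, and decreases again, and its minimum is at $z_M$ or at $1/T$. With $x=1-Tz$,
$$\Lambda(z)-\Lambda(1/T)=\frac{Tx}{1-x}-\frac{\nu'(x)}T.$$
If $T\le T_d$, this is non-positive for some $x>0$, and hence $\Lambda(z_M)\le\Lambda(1/T)$. ∎

### Proof of Theorem 3

By the proof of part 1 above, (E) holds with $\chi_0^2G<1$, where $G=g(q)$. Put
$$Z_\varepsilon=\int_0^\infty e^{\varepsilon\tau}r\,d\tau,\qquad J_\varepsilon=\int_0^\infty e^{\varepsilon\tau}\big(g(c)-G\big)r\,d\tau.$$
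When $Z_\varepsilon<\infty$, (12) gives
$$\frac1{Z_\varepsilon}+GZ_\varepsilon=\mu_\infty-\varepsilon-J_\varepsilon .\tag{23}$$
For $\varepsilon\ge0$ the left side is at least $2\sqrt G$ and the right side is at most $\lambda-\varepsilon$. This is the upper bound in (5). The right side is strictly decreasing in $\varepsilon$ while $Z_\varepsilon$ increases, so $Z_\varepsilon^2G<1$ for $\varepsilon<\gamma$.

If $g(c)$ is constant, then $\lambda=\mu_\infty$ and $r(\tau)=e^{-\lambda\tau}I_1(2\sqrt G\tau)/(\sqrt G\tau)$, with $I_1$ the modified Bessel function. So equality holds in (5).

We now prove the following claim.

*If $\varepsilon_1\ge0$ and $Z_{\varepsilon_1}^2G<1$, then $\sup_t\int_0^te^{\varepsilon(t-s)}R(t,s)ds<\infty$ for some $\varepsilon>\varepsilon_1$.*

Fix $Z\in(Z_{\varepsilon_1},G^{-1/2})$ and a small $\eta\in(0,Z)$. Using (E), choose first $L$, then $\varepsilon\in(\varepsilon_1,\varepsilon_1+\eta)$, and then $t_0$, so that for all $t\ge t_0$:

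- $\mu(t)\ge\mu_\infty-\eta$;
- $g(C(t,u))\le G+\eta$ for $t_0\le u\le t-L$;
- $\int_{t_0\vee(t-L)}^te^{\varepsilon(t-u)}\big(g(C(t,u))-G\big)_+R(t,u)\,du\le J_{\varepsilon_1}+\eta$.

Let $w(s)=\min\{1,e^{b(s-t_0)}\}$ and $W(t)=\int_0^te^{\varepsilon(t-s)}R(t,s)w(s)ds$. Choose $b$ so large that $W\le\eta w$ on $[0,t_0]$. By (1),
$$W'(t)=w(t)-(\mu(t)-\varepsilon)W(t)+\int_0^te^{\varepsilon(t-u)}R(t,u)\,g(C(t,u))\,W(u)\,du .$$
Suppose $W$ first reaches $Z$ at a time $t$, which must exceed $t_0$. The part $u\le t_0$ of the integral is at most $\eta g(1)Z$. The rest is at most $Z[(G+\eta)Z+J_{\varepsilon_1}+\eta]$. Dividing by $Z$ and using (23),
$$0\le\frac{W'(t)}Z\le\Big(\frac1Z+GZ\Big)-\Big(\frac1{Z_{\varepsilon_1}}+GZ_{\varepsilon_1}\Big)+\big(3+g(1)+Z\big)\eta .$$
The right side is negative for small $\eta$, a contradiction. So $W<Z$ at all times. As $w$ is bounded below, the claim follows.

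By Fatou's lemma, the supremum in the claim is at least $Z_\varepsilon$. It is therefore infinite for $\varepsilon>\gamma$, and the claim with $\varepsilon_1=0$ shows that $\gamma>0$. The claim with general $\varepsilon_1<\gamma$ gives finiteness below $\gamma$.

Finally, at $h=h_{AT}$ and $T<T_M$ we have $\psi'(z_M)=-2z_Mf(q_M)\ne0$. So $z_M-\chi_{rs}=O(h-h_{AT})$ as $h\downarrow h_{AT}$, and (5) gives the last assertion. ∎

## 5 Conclusions

For every finite mixture other than the quadratic one, and apart from finitely many temperatures, the AT line is the exact upper boundary in field of the non-equilibrium phase reached by a quench. Above the line memory is lost on the time scale $1/\gamma$, which diverges at least as fast as $(h-h_{AT})^{-2}$. Just below it, the magnetisation in a field present since the quench exceeds $h$ times the susceptibility measured by a late probe. By (4) and (22), this irreversibility sets in linearly in $h_{AT}-h$.

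At $T=0$ the threshold is $h_{AT}^2=\nu''(1)-\nu'(1)$. Above this field the expected number of stationary points of the energy tends to two, and below it that number is exponentially large [18]. The connection between geometry and equilibration observed in [2] therefore holds for every mixture, and in both directions, with the critical field itself on the equilibrium side. For $0<h\le h_{AT}$, the multiplier tends to the marginal value $2\sqrt{\nu''(1)}$.

For the spherical SK model, $\nu=x^2/2$, Theorem 3 gives at every temperature
$$\frac1\gamma=\frac{\chi_0}{(1-\chi_0)^2},\qquad h^2\chi_0^2=(1-T\chi_0)(1-\chi_0^2).$$
At $T=0$ this is the time $\big((2+h^2)/\sqrt{1+h^2}-2\big)^{-1}$ found in [2]. For $T<1$ and small $h$ it behaves as $4(1-T)^2h^{-4}$; the exponent $-2$ quoted in [2] should read $-4$. Setting $\gamma t=1$ places the moving transition line proposed there at $h^2\simeq2(1-T)/\sqrt t$.

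Two questions remain open. First, with a discontinuous transition it can happen that $h<h_{AT}(T)$ while $\Lambda>\Lambda(\chi_{rs})$ on $(0,\chi_{rs})$. Equilibrium is predicted in this window [4, 7]. Theorem 1 applies there, but we have not excluded (G). Second, within (G) we have not decided between aging and permanent memory. Numerical work on mixed models [19] suggests that the second possibility should not be dismissed.
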